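# The Limits of the Transport Relaxation: Many Items, Bundling and Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Daskalakis, Deckelbaum and Tzamos design optimal mechanisms for one additive buyer by dropping the convexity constraint on the buyer's utility and solving an optimal transport problem. We study how far this relaxation reaches when a fixed instance with independent log-concave values is replicated to $n$ items. The answer is governed by the statistical efficiency $\mathcal E\in[0,1]$ of the total value as an estimator of a common scale parameter. For $\mathcal E\le 2/3$, the relaxed optimum exceeds the revenue of the grand bundle by $n^{\kappa+o(1)}$, where $\kappa=\frac{1-2\mathcal E}{2-2\mathcal E}$. The true optimum obeys the same formula with an ironed efficiency, whenever that efficiency is at most $1/2$.

As a consequence, the relaxation can overestimate the optimal revenue by $n^{1/2-o(1)}$ for i.i.d. log-concave items, and no larger exponent is possible in our setting. We also obtain exact exponents for replicas of the Beta and exponential instances of Daskalakis et al. For example, with $n$ i.i.d. $\mathrm{Beta}(3,3)$ items the optimal mechanism beats the grand bundle by $n^{1/16+o(1)}$.

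## 1 Introduction

The *transport relaxation* of Daskalakis, Deckelbaum and Tzamos [5] is a method for proving that a multi-item mechanism is optimal. It maximizes revenue over utility functions that need not be convex, and its dual is an optimal transport problem. It yields a criterion for the optimality of grand bundling with any number of items [5, Theorem 3], and exact solutions for pairs of exponential, power-law and Beta items. All of these applications have two items. We ask what happens when there are many.

Convexity cannot always be dropped. Giannakopoulos and Koutsoupias [9] treat two truncated power-law items whose relaxed solution is not convex, and they repair it at a very small loss. The strong duality theorem of [6] restores convexity through mean-preserving spreads. Neither work quantifies how the error of the relaxation grows with the number of items.

For many items the natural reference point is the grand bundle, which extracts a fraction of the welfare tending to one [1, 2, 11]. The remaining questions are therefore additive. Bundling is exactly optimal for i.i.d. exponential items [8], and it is not optimal for sufficiently many i.i.d. uniform items [6]. In a different model, with a fixed number of goods and many signals about the buyer, Frick, Iijima and Ishii [7] show that bundling approaches the first best at the optimal rate. These results do not give the order of the difference between the optimum and the bundle for many items.

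In this paper, we determine the exponent of that difference, for both the relaxed and the true problem, in the ranges stated below. Throughout, the values are independent and log-concave, and the instance consists of copies of finitely many item distributions. Our results are organized as follows.

1. We attach two numbers $0\le\mathcal E\le\mathcal E_c\le1$ to the instance (Section 3). The first is the efficiency in the sense of the Cramér–Rao inequality. The second is obtained by restricting the variational formula for Fisher information to convex functions. Let $\kappa(x)=\frac{1-2x}{2-2x}$.

2. We prove two theorems.
   - Theorem 1 shows that the relaxation exceeds bundling by $n^{\kappa(\mathcal E)+o(1)}$ if $\mathcal E\le2/3$. Under a moment condition this holds for all $\mathcal E<1$.
   - Theorem 2 shows that the optimal mechanism exceeds bundling by $n^{\kappa(\mathcal E_c)+o(1)}$ if $\mathcal E_c\le1/2$, and by at most $n^{o(1)}$ otherwise.

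3. The lower bounds (Section 4) add one alternative to the grand bundle. In the true problem it is an entry fee followed by a separate menu of lotteries for each item.

4. The upper bounds (Section 5) come from an approximate transport. Near the bundle price the dual constraints have no slack, and we follow a regularized radial flow exactly. After a short distance there is enough slack for a much cruder transport.

5. We draw the following consequences.
   - *(bundling criterion)* The criterion of [5] fails for all large $n$, unless the items have Gamma distributions with a common scale (Corollary 1).
   - *(Beta and exponential distributions)* For copies of the Beta pair of [5], the optimum exceeds bundling by $n^{-1/11+o(1)}$. For copies of its first item alone, the exponent is $+1/16$. For exponential pairs with rates $\lambda_1\neq\lambda_2$, it is $-2\lambda_1\lambda_2/(\lambda_1-\lambda_2)^2$ (Section 6).
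   - *(shifted Gamma distributions)* Every exponent in $(0,1/2]$ occurs as the error of the relaxation, for i.i.d. items satisfying all standing assumptions of [5] (Section 7).

Several ingredients come from earlier work. Dual solutions along rays or paths are used in [8, 10], and multidimensional ironing in [6, 14]. The variational form of Fisher information follows Huber [12], and our crude transport uses Stein's kernel and Stein's equation [17].

## 2 The Three Revenue Programs

Fix log-concave densities $f_1,\dots,f_q$, where $f_i$ is positive exactly on $(d_i^-,d_i^+)\subseteq(0,\infty)$, and extend the list periodically. The number of items $n$ tends to infinity through multiples of $q$. One additive buyer has independent values $z_i\sim f_i$, with distribution functions $F_i$, means $m_i$ and variances $\sigma_i^2$. Let $m$ and $\sigma^2$ be the averages of the $m_i$ and the $\sigma_i^2$, and put
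$$S=\sum_i z_i,\qquad a=\frac m\sigma,\qquad x_s=\frac{nm-s}{\sigma\sqrt n}.$$

Let $\mathcal U$ be the set of nonnegative Lipschitz functions on $D=\prod_i(d_i^-,d_i^+)$ with $\nabla u\in[0,1]^n$ almost everywhere. Truthful, individually rational mechanisms correspond to the convex members of $\mathcal U$. With $R(u)=\mathbb E[z\cdot\nabla u-u]$, define
$$\mathrm{BRev}_n=\max_p\,p\Pr[S\ge p],\qquad \mathrm{Rev}_n=\sup_{u\in\mathcal U\text{ convex}}R(u),\qquad \mathrm{Relax}_n=\sup_{u\in\mathcal U}R(u).$$
Then $\mathrm{BRev}_n\le\mathrm{Rev}_n\le\mathrm{Relax}_n\le nm$.

Under the assumptions of [5], $\mathrm{Relax}_n$ is the value of the relaxed problem defined there. That problem imposes $u(x)-u(y)\le c(x,y)=\sum_i(x_i-y_i)^+$ for $x$ and $y$ in two regions $\mathcal X_0$ and $\mathcal Y$. Every member of $\mathcal U$ satisfies this constraint. Conversely, replacing a feasible $u$ by $\inf_{y\in\mathcal Y}[u(y)+c(\cdot,y)]$ does not lower the objective, and gives a member of $\mathcal U$ up to an additive constant.

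Constants $c,C>0$ do not depend on $n$. We write $A\lesssim B$ for $A\le n^{o(1)}B$. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$.

Log-concave variables have bounded densities and exponential tails. Besides the inequalities of Hardy, Rosenthal and Burkholder, we use four known results.

- **(T1)** [13, 15] Let $f_S$ be the density of $S$, and let $\varphi_n$ be the normal density with the same mean and variance. For fixed $K$, uniformly in $|x_s|\le K\sqrt{\log n}$, we have $f_S(s)\sim\varphi_n(s)$ and $\Pr[S<s]\sim\Phi(-x_s)$.
- **(T2)** [3] A standardized sum of $n$ i.i.d. vectors in $\mathbb R^2$, with bounded standardized third moments, is within $O(n^{-1/2})$ of the standard Gaussian on every convex set.
- **(T3)** [16] A sum of $n$ independent variables with uniformly bounded densities has density $O(n^{-1/2})$.
- **(T4)** [4] For a product of standard two-sided exponential measures, $\mathbb E|g-\mathbb Eg|\le C\,\mathbb E\|\nabla g\|_2$ for integrable, locally Lipschitz $g$. The constant is absolute.

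**Lemma 1.** *We have $nm-\mathrm{BRev}_n=O(\sqrt{n\log n})$, and every optimal bundle price $p$ has $x_p\sim\sqrt{\log n}$.*

*Proof.* By (T1), the price $s$ with $x_s=\sqrt{\log n}$ earns $nm-(1+o(1))\sigma\sqrt{n\log n}$. Since $p\ge\mathrm{BRev}_n$, this gives $x_p\le(1+o(1))\sqrt{\log n}$. The price $p$ earns at most $nm\Pr[S\ge p]+\sigma\sqrt n$. Hence $\Pr[S<p]\lesssim n^{-1/2}$, and (T1) gives the matching lower bound on $x_p$. ∎

## 3 The Efficiency of an Instance

**Definition 1.** The *information* of item $i$ is
$$I_i=\sup_g\ \big\{2\,\mathbb E[z_ig'(z_i)]-\operatorname{Var}g(z_i)\big\},$$
where $g$ ranges over Lipschitz functions. Its *ironed information* $I_{c,i}$ is the same supremum over convex Lipschitz functions. Let $I$ and $I_c$ be the averages over $i$. The *efficiency* and the *ironed efficiency* are
$$\mathcal E=a^2/I,\qquad \mathcal E_c=a^2/I_c,$$
with value $0$ when the denominator is infinite.

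The choice $g(z)=mz/\sigma^2$ shows that $a^2\le I_c\le I$. Thus $0\le\mathcal E\le\mathcal E_c\le1$.

The *score* of item $i$ is $\eta_i(z)=-1-zf_i'(z)/f_i(z)$. If $zf_i(z)$ vanishes at both ends of the support, then $I_i=\mathbb E\eta_i^2$, the Fisher information for a scale parameter. Otherwise $I_i=\infty$ (see Appendix A.2). The score is the link with [5]: the signed density transported there is
$$\Big(\sum_i\eta_i(z_i)-1\Big)\prod_if_i(z_i).$$

**Theorem 1.** *In the setting of Section 2, if $\mathcal E<1$ then $\mathrm{Relax}_n-\mathrm{BRev}_n\ge n^{\kappa(\mathcal E)-o(1)}$. If in addition $\mathcal E\le2/3$, or the scores have finite moments of every order, then*
$$\mathrm{Relax}_n-\mathrm{BRev}_n=n^{\kappa(\mathcal E)+o(1)}.$$
*Whenever $2/3<\mathcal E\le1$, the difference is at most $n^{-1/2+o(1)}$.*

**Theorem 2.** *In the setting of Section 2, if $\mathcal E_c<1$ then $\mathrm{Rev}_n-\mathrm{BRev}_n\ge n^{\kappa(\mathcal E_c)-o(1)}$. If $\mathcal E_c\le1/2$, then*
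$$\mathrm{Rev}_n-\mathrm{BRev}_n=n^{\kappa(\mathcal E_c)+o(1)}.$$
*Whenever $1/2<\mathcal E_c\le1$, the difference is at most $n^{o(1)}$.*

**Corollary 1.** *In the same setting:*

1. *If $\mathcal E<\min\{\mathcal E_c,1/2\}$, then $\mathrm{Relax}_n-\mathrm{Rev}_n=n^{\kappa(\mathcal E)+o(1)}\to\infty$. If $\mathcal E>1/2$, then $\mathrm{Relax}_n-\mathrm{Rev}_n\to0$.*
2. *If $I<\infty$ and all scores are convex, Theorem 1 also holds with $\mathrm{Rev}_n$ in place of $\mathrm{Relax}_n$.*
3. *Unless the items have Gamma distributions with a common scale, $\mathrm{Relax}_n>\mathrm{BRev}_n$ for all large $n$. In that case the criterion of [5, Theorem 3] fails.*

*Proof.* Part 1 is immediate, since $\kappa$ is decreasing and $\kappa(1/2)=0$.

For part 2, approximate each score in $L^2$ by convex Lipschitz functions, continuing it along tangent lines near the ends of the support. This gives $\mathcal E_c=\mathcal E$. Now combine the lower bound of Theorem 2 with the upper bounds of Theorem 1.

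For part 3, the lower bound of Theorem 1 applies unless $\mathcal E=1$. When $I<\infty$ we have $\mathbb E[\eta_i(z_i-m_i)]=m_i$, so $\mathcal E=1$ is the equality case of Cauchy–Schwarz. Then $\eta_i=\lambda(z-m_i)$ with a common $\lambda$, and $f_i\propto z^{\lambda m_i-1}e^{-\lambda z}$ on $(0,\infty)$. Finally, the criterion of [5] implies $\mathrm{Relax}_n=\mathrm{BRev}_n$. ∎

Here is the intuition for the exponent. The sums $S$ and $\sum_i\eta_i$ are nearly Gaussian, with squared correlation $\mathcal E$. The bundle can be improved near types that refuse it although the transported density is positive there. Such types have $x_S\ge\sqrt{\log n}$ and $\sum_i\eta_i\ge0$, an event of probability about $n^{-1/(2-2\mathcal E)}$. Each is worth about $n$, and the product is $n^{\kappa(\mathcal E)}$.

We prove both theorems together. In the *relaxed case* we put $I_*=I$, and all Lipschitz functions are *admissible*. In the *convex case* we put $I_*=I_c$, and only convex Lipschitz functions are admissible. Note that
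$$\kappa(a^2/I_*)=\frac12\Big(1-\frac{a^2}{I_*-a^2}\Big).\tag{1}$$

## 4 Improving on the Grand Bundle

Suppose $I_*>a^2$. Consider periodic families $(g_i)$ of admissible functions with
$$\mathbb Eg_i=0,\qquad\sum_i\operatorname{Cov}(g_i,z_i)=0,\qquad\frac1n\sum_i\operatorname{Var}g_i=1,$$
and put $b=\frac1n\sum_i\mathbb E[z_ig_i']$. Up to constants, any admissible family has the form $\alpha z_i/\sigma+\beta g_i$ with $\beta\ge0$. Its average objective in Definition 1 is $2\alpha a-\alpha^2+2\beta b-\beta^2$. Hence the supremum of $b$ is $\sqrt{I_*-a^2}$. By (1), the next lemma proves the lower bounds in both theorems.

**Lemma 2.** *Fix such a family with $b>0$, and fix $\gamma>a/b$. There is a $u\in\mathcal U$, convex if the $g_i$ are convex, with $R(u)-\mathrm{BRev}_n=n^{(1-\gamma^2)/2+o(1)}$.*

*Proof.* Let $p$ be an optimal bundle price and let $x=x_p$. Fix $0<\varepsilon<\gamma$ with $\varepsilon\sigma|g_i'|\le1$, and set
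$$u=\max\{0,\ S-p,\ \ell\},\qquad \ell=\frac{S-p}2+\frac{\varepsilon\sigma}2\Big(\sum_ig_i(z_i)-\gamma x\sqrt n\Big).$$
The partial derivatives of $\ell$ lie in $[0,1]$, so $u\in\mathcal U$. If the $g_i$ are convex, then $\ell$ is the utility of an entry fee followed by single-item menus, and $u$ is convex.

Define
$$V=\frac1{\sqrt n}\Big(\frac{S-nm}{\sigma},\ \sum_ig_i\Big),\qquad\theta=(-x,\gamma x),\qquad\xi=V-\theta.$$
The vector $V$ is centered and has identity covariance. The buyer strictly prefers $\ell$ exactly when $\varepsilon\xi_2>|\xi_1|$. Split this wedge into $C_\pm=\{\varepsilon\xi_2>\pm\xi_1>0\}$. Types in $C_+$ previously paid $p$, and types in $C_-$ paid nothing.

To estimate the two probabilities, tilt the distribution by $e^{\theta\cdot V}$. Taylor expansion of the cumulant generating function gives $\log\mathbb Ee^{\theta\cdot V}=|\theta|^2/2+o(1)$. It also shows that the tilted mean and covariance of $\xi$ are within $O(n^{-1/2}\log n)$ of $0$ and the identity.

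On $C_\pm$ we have $\theta\cdot\xi\ge0$, so $e^{-\theta\cdot\xi}1_{C_\pm}$ is a mixture of indicators of convex sets. Apply (T2) to blocks of $q$ items. With $N$ a standard Gaussian vector,
$$\Pr[\xi\in C_\pm]=e^{-|\theta|^2/2+o(1)}\Big(\mathbb E\big[e^{-\theta\cdot N}1_{C_\pm}(N)\big]+O(n^{-1/2}\log n)\Big).$$
The same estimate holds for the closures of $C_\pm$, so ties do not matter. Rescaling $N$ by $x\to\infty$ and integrating, we get
$$\Pr[\xi\in C_\pm]\sim\frac{P_n}{\gamma\mp\varepsilon},\qquad P_n=\frac{\varepsilon\,e^{-(1+\gamma^2)x^2/2}}{2\pi\gamma x^2}=n^{-(1+\gamma^2)/2+o(1)}.$$

A buyer who chooses $\ell$ pays
$$z\cdot\nabla\ell-\ell=\frac p2+\frac{\varepsilon\sigma}2\Big(\sum_i(z_ig_i'-g_i)+\gamma x\sqrt n\Big).$$
By Rosenthal's inequality this is $\frac n2(m+\varepsilon\sigma b+o(1))$, outside an event with negligible contribution. Therefore
$$R(u)-\mathrm{BRev}_n=\frac{nP_n}2\Big(\frac{\varepsilon\sigma b-m}{\gamma-\varepsilon}+\frac{\varepsilon\sigma b+m}{\gamma+\varepsilon}+o(1)\Big)=nP_n\Big(\frac{\varepsilon\sigma(b\gamma-a)}{\gamma^2-\varepsilon^2}+o(1)\Big).$$
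The constant is positive because $\gamma>a/b$. ∎

## 5 An Approximate Transport

If $I_*=\infty$, the upper bounds follow from Lemma 1. So assume $I_*<\infty$. Fix $J>I_*-a^2$, put $\rho=a^2/J$, and fix $I'$ with $I_*<I'<a^2+J$.

### 5.1 The Drift

Define
$$\chi_i=\frac{\min\{F_i,1-F_i\}}{f_i},\qquad\tau_i(z)=\frac1{f_i(z)}\int_z^\infty(y-m_i)f_i(y)\,dy.$$
The function $\tau_i$ is the Stein kernel, and $\mathbb E\tau_i=\sigma_i^2$. Log-concavity gives the following bounds (Appendix A.1):
$$\chi_i\le C\min\{1,z\},\qquad |f_i'|/f_i\le1/\chi_i,\qquad0\le\tau_i\le C(1+z)\chi_i.\tag{2}$$

We replace the radial field $z$ in the revenue formula by a field $\omega$ with bounded score. In the convex case we also iron it. The next lemma is proved in Appendix A.

**Lemma 3.** *For large $n$ there are functions $\omega_i,h_i$, periodic in $i$ and depending on $n$, with $\mathbb Eh_i=0$ and $\omega_i(z)f_i(z)=\int_z^\infty h_if_i$, such that:*

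*(a) $c\chi_i\le\omega_i\le C(1+z)$, $\ |h_i|\le C\sqrt n/\log n$, and $\frac1n\sum_i\mathbb Eh_i^2\le I'$.*

*(b) $0\le m_i-\mathbb E\omega_i\lesssim1/n$.*

*(c) In the relaxed case, $\omega_i\le z$. Moreover, $m_i-\mathbb E\omega_i$ is negligible if $\eta_i$ has all moments.*

*(d) In the convex case, $\mathbb E[\omega_i\psi]\le\mathbb E[z_i\psi]$ for every bounded nonincreasing function $\psi(z_i)\ge0$.*

Put $\Omega=\sum_i\omega_i$, $H=\sum_ih_i$ and $\Theta=\sum_i\tau_i$. Write $\langle g\rangle_s=f_S(s)\,\mathbb E[g\mid S=s]$ for the integral over the hyperplane $S=s$. Integration by parts in each coordinate gives
$$\mathbb E[1_{S>s}\,\omega\cdot\nabla g]=\mathbb E[1_{S>s}Hg]-\langle\Omega g\rangle_s.\tag{3}$$
The same formula holds with $(\tau,\,S-nm,\,\Theta)$ in place of $(\omega,H,\Omega)$.

Call $z$ *typical* if
$$\max_iz_i\le\log^2n,\qquad|\Omega-nm|\le n^{3/5},\qquad|\Theta-n\sigma^2|\le n^{3/5}.$$
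By the exponential tails and Rosenthal's inequality, atypical points have negligible probability. They also have negligible mass under every $\langle\cdot\rangle_s$. Indeed, they lie in a union of negligible events that each depend on only half of the coordinates, and the sum of the other half has bounded density. All integrands below are polynomially bounded in $n$ and $S$, so atypical points contribute negligibly.

### 5.2 The Critical Price

By (3), $\langle\Omega\rangle_s$ is continuous in $s$. By (T1), it is asymptotic to $nm\varphi_n(s)$ for $0\le x_s\le2\sqrt{\log n}$. Hence there is a price $p$ in this range with
$$\langle\Omega\rangle_p=\Pr[S>p].\tag{4}$$
This is the analogue of the critical bundle price of [5]. Let $Z=\{S\le p\}$ and $W=\{S>p\}$. From (4) and (T1),
$$x_p^2=\log n+O(1),\qquad f_S(p)\asymp1/n,\qquad\Pr[Z]\lesssim n^{-1/2}.$$

### 5.3 A Crude Transport

Let
$$k(s)=\frac1{n\sigma^2\varphi_n(s)}\int_s^\infty\varphi_n,\qquad\text{so that}\qquad(s-nm)k-n\sigma^2k'=1.$$
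For $x_s\ge0$ we have $k(s)\asymp n^{-1/2}e^{x_s^2/2}$, and in particular $k(p)\asymp1$. For $x_s\le0$ we have $k(s)\le Cn^{-1/2}$. In both cases $|k'(s)|\le C(1+x_s^+e^{x_s^2/2})/n$.

The next lemma moves the mass on the boundary of $W$ into its interior. It loses logarithmic factors, but its additive error is negligible.

**Lemma 4.** *Let $w$ be locally Lipschitz on $D$, with $|w|\le C(n+S)$ and $\omega_i|\partial_iw|\le C(1+z_i)$. Up to a negligible term,*
$$\big|\mathbb E[1_Ww]-\langle\Omega w\rangle_p\big|\le\mathbb E\Big[1_W\,\Gamma\sum_i\omega_i|\partial_iw|\Big],$$
*where $\Gamma=C'(1+\max_iz_i)\big(k(S)+n^{-1/3}\big)$ for a constant $C'$.*

*Proof.* We omit negligible terms. By (4), adding a constant to $w$ changes neither side, so assume $\mathbb E[1_Ww]=0$. Put
$$B_0=\mathbb E[1_W|w|],\qquad B_1=\sup_{p\le s\le nm}\mathbb E\big[|w|\bigm|S=s\big],$$
$$G=\mathbb E\Big[1_W\big(k(S)+n^{-1/3}\big)\sum_i(1+z_i)\,\omega_i|\partial_iw|\Big].$$
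The $\tau$-version of (3), applied to $g\,k(S)$, gives
$$k(s)\langle\Theta g\rangle_s=\mathbb E[1_{S>s}\,g]-\mathbb E[1_{S>s}\,k\,\tau\cdot\nabla g]-\mathbb E[1_{S>s}\,g\,(\Theta-n\sigma^2)\,k'].\tag{5}$$
Let $g$ be $w$ or $|w|$, and let $p\le s\le nm$. By (2) and Lemma 3(a), the second term on the right has absolute value at most $CG$. By (T1) and the bound on $k'$, the third has absolute value at most $Cn^{-2/5}(B_0+B_1\log n)$.

For these $s$ we have $k(s)\,n\sigma^2f_S(s)\ge1/3$. Taking $g=|w|$ and the supremum over $s$, we obtain
$$B_1\le C(B_0+G).$$

The increasing map from the two-sided exponential law to $F_i$ has derivative $\chi_i$. So (T4) becomes $\mathbb E|g-\mathbb Eg|\le C\,\mathbb E\|(\chi_i\partial_ig)_i\|_2$. Apply this to $w$ times a function of $S$ that rises linearly from $0$ to $1$ on $[p,p+\varepsilon]$, and let $\varepsilon\to0$. Since $\chi_i\le C\min\{1,\omega_i\}$,
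$$B_0\le Cn^{1/3}G+C\sqrt n\,f_S(p)B_1\le Cn^{1/3}G+Cn^{-1/2}B_1.$$
The last two displays give $B_0+B_1\le Cn^{1/3}G$.

Now (5) with $g=w$ and $s=p$ gives $|\langle\Theta w\rangle_p|\le CG$. Finally,
$$\big|\langle(\Omega-m\Theta/\sigma^2)\,w\rangle_p\big|\le Cn^{3/5}f_S(p)B_1\le CG.$$
Thus $|\langle\Omega w\rangle_p|\le CG$. ∎

### 5.4 Following the Drift

Let $T_t$ be the flow of $\dot z_i=\omega_i(z_i)$. In the coordinate $F_i(z_i)$ the velocity is $\omega_if_i$, which is Lipschitz and vanishes at $0$ and $1$. So $T_t$ is a bijection of $D$ for every $t$. It is $C^1$ and acts coordinatewise, with derivative $\omega_i(T_tz_i)/\omega_i(z_i)$.

Define
$$h_{i,t}=\frac1t\int_0^th_i\circ T_r\,dr,\qquad H_t=\sum_ih_{i,t},\qquad L_t=e^{-tH_t},$$
with $h_{i,0}=h_i$. Along the flow, $\log(\omega_if_i)$ has derivative $-h_i$. A change of variables therefore gives
$$\mathbb E[L_t\cdot g\circ T_t]=\mathbb Eg,\tag{6}$$
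and likewise in each coordinate separately. We run the flow for time $\delta=n^{-1/2}$. The next lemma shows that, near the critical price, it rarely fails to increase the density.

**Lemma 5.** *(a) For every fixed $r$, $\mathbb EL_\delta^{-r}=O(1)$.*

*(b) For fixed $K$, uniformly in $0\le t\le\delta$ and $0\le x_s\le K\sqrt{\log n}$,*
$$\big\langle1\{H_t\ge-3\sqrt n\log\log n\}\big\rangle_s\lesssim n^{-1/2}e^{-(1+\rho)x_s^2/2}.$$

*Proof.* By Lemma 3(a), $e^{-th_{i,t}}=1+o(1)$ uniformly. By (6), composing a function $g(z_i)$ with $T_t$ thus changes its expectation by $o(\mathbb E|g|)$. We obtain
$$\frac1n\sum_i\mathbb Eh_{i,t}^2\le I'+o(1),\qquad\mathbb Eh_{i,t}=O(\delta),\qquad\mathbb E[h_{i,t}z_i]=m_i+o(1).\tag{7}$$
The first estimate uses Jensen's inequality. The second follows by expanding $\mathbb Ee^{-th_{i,t}}=1$. The third uses $\mathbb E[h_iz_i]=\mathbb E\omega_i$ and $\|T_tz_i-z_i\|_2=O(\delta)$.

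By (7), $\mathbb Ee^{r\delta h_{i,\delta}}=1+O(1/n)$. This proves (a).

For (b), write $x=x_s$, and set
$$\zeta_i=\frac{z_i-m_i}\sigma,\qquad g_i=h_{i,t}-a\zeta_i,\qquad\phi_i=\frac x{\sqrt n}\Big(-\zeta_i+\frac aJg_i\Big).$$
By (7), the average of $\mathbb E[g_i\zeta_i]$ is $o(1)$, and the average of $\mathbb Eg_i^2$ is at most $J$ for large $n$. Also $\phi_i\le o(1)$ uniformly, because $z_i\ge0$ and $|h_{i,t}|\le C\sqrt n/\log n$. Hence $e^{\phi_i}\le1+\phi_i+(1+o(1))\phi_i^2/2$, and
$$\prod_i\mathbb Ee^{\phi_i}\lesssim e^{(1+\rho)x^2/2}.$$
On the part of the hyperplane $S=s$ under consideration, $\sum_i\phi_i\ge(1+\rho)x^2-o(\log n)$.

Tilt each $f_i$ by $e^{\phi_i}$. The tilted densities are at most $(1+o(1))f_i$, so by (T3) the tilted density of $S$ is $O(n^{-1/2})$. Undoing the tilt proves (b). ∎

### 5.5 Proof of the Upper Bounds

Let $u\in\mathcal U$, convex in the convex case. We may assume $R(u)\ge\mathrm{BRev}_n$. Then $\mathbb Eu\le nm-\mathrm{BRev}_n\lesssim\sqrt n$. The Doob martingale of $u$ has increments at most $z_i+m_i$ in absolute value, so Burkholder's inequality gives $\|u\|_r\lesssim\sqrt n$ for every fixed $r$. Rosenthal's inequality gives $\|H\|_r\lesssim\sqrt n$.

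Put $v=S-u$ and $Q=\omega\cdot\nabla v$. The function $v$ is nondecreasing, and $0\le Q\le\Omega$. In the convex case, $\partial_iv$ is nonincreasing in $z_i$. By Lemma 3(c) or (d),
$$R(u)=\mathbb E[v-z\cdot\nabla v]\le\mathbb E[v-Q].$$
On $Z$, write $v-Q=S-\Omega+\omega\cdot\nabla u-u$. By (3) and (4),
$$\mathbb E[1_Z\,\omega\cdot\nabla u]=\mathbb E[1_ZHu]+\langle\Omega u\rangle_p=\mathbb E[1_ZHu]+p\Pr[W]-\langle\Omega v\rangle_p.$$
Since $u\ge0$ and $p\Pr[W]\le\mathrm{BRev}_n$, we conclude that
$$R(u)-\mathrm{BRev}_n\le\mathbb E[1_Z(S-\Omega)]+\mathbb E[1_ZH^+u]+\Delta,\tag{8}$$
where $\Delta=\mathbb E[1_Wv]-\langle\Omega v\rangle_p-\mathbb E[1_WQ]$. We bound the three terms separately.

**Step (i): positive mass in $Z$.** Integrate Lemma 5(b) with $t=0$ over $x_p\le x_s\le K\sqrt{\log n}$. For large $K$, (T1) handles the remaining tail. This gives $\Pr[Z\cap\{H>0\}]\lesssim n^{-(1+\rho)/2}$. By Hölder's inequality with large exponents on $H$ and $u$,
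$$\mathbb E[1_ZH^+u]\lesssim n^{(1-\rho)/2}.$$

**Step (ii): transport inside $W$.** Let $w=v\circ T_\delta$. Then $w\ge v$ and $\omega_i\partial_iw=(\omega_i\partial_iv)\circ T_\delta$, so $w$ satisfies the hypotheses of Lemma 4.

The flow crosses the hyperplane $S=p$ transversally. Hence $w-v=\int_0^\delta Q\circ T_t\,dt$ almost everywhere on that hyperplane. Up to a negligible term, Lemma 4 gives
$$\mathbb E[1_Wv]-\langle\Omega v\rangle_p\le\mathbb E[1_W\,\Gamma\cdot Q\circ T_\delta]+\int_0^\delta\langle\Omega\cdot Q\circ T_t\rangle_p\,dt.$$

The set $W$ consists of $T_\delta W$ and the layer swept out by the hyperplane during $[0,\delta]$. We change variables on each part, as in (6). On the layer the Jacobian has the extra factor $\Omega$, the rate at which $S$ grows at the crossing. Thus
$$\mathbb E[1_WQ]=\mathbb E[1_W\,L_\delta\cdot Q\circ T_\delta]+\int_0^\delta\langle\Omega L_t\cdot Q\circ T_t\rangle_p\,dt.$$
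At typical points, $\Omega\lesssim n$ and $Q\circ T_t\lesssim n$. Subtracting, and omitting negligible terms,
$$\Delta\lesssim n\,\mathbb E\big[1_W\,\Gamma\,1\{L_\delta<\Gamma\}\big]+n^2\int_0^\delta\langle1\{H_t>0\}\rangle_p\,dt.$$
By Lemma 5(b), the second term is $\lesssim n^2\cdot n^{-1/2}\cdot n^{-1/2}\cdot n^{-(1+\rho)/2}=n^{(1-\rho)/2}$.

For the first term, fix a small $\varepsilon>0$ and consider typical points of $W$.

- If $x_S\le(1-\varepsilon)\sqrt{\log n}$, then $\Gamma$ is at most a fixed negative power of $n$. By Lemma 5(a), these points contribute negligibly.
- Otherwise $\Gamma\le\log^3n$ and $\Gamma\lesssim n^{-1/2}e^{x_S^2/2}$. So $L_\delta<\Gamma$ implies the event in Lemma 5(b). Here $S$ ranges over an interval of length $\lesssim\sqrt n$, and the contribution is
$$\lesssim n\cdot\sqrt n\cdot n^{-1/2}\cdot n^{-1/2}\cdot n^{-(1-\varepsilon)^2\rho/2}.$$

Since $\varepsilon$ is arbitrary, $\Delta\lesssim n^{(1-\rho)/2}$.

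**Step (iii): the cost of changing the field.** We have $\|S-\Omega\|_r\lesssim\sqrt n$ for every fixed $r$, and $\Pr[Z]\lesssim n^{-1/2}$. So $\mathbb E[1_Z(S-\Omega)]\lesssim1$ in both cases.

In the relaxed case $z_i-\omega_i\ge0$, and independence gives the better bound
$$\mathbb E[1_Z(S-\Omega)]\le\sum_i(m_i-\mathbb E\omega_i)\Pr[S-z_i\le p].$$
Here $\Pr[S-z_i\le p]\le2\Pr[S\le p+2m_i]\lesssim n^{-1/2}$. By Lemma 3, the sum is $\lesssim n^{-1/2}$, and it is negligible if the scores have all moments.

All bounds are uniform in $u$. Letting $J\downarrow I_*-a^2$ in (8) and using (1) completes the proofs of Theorems 1 and 2. ∎

## 6 Numerical Examples: Beta and Exponential Items

A $\mathrm{Beta}(\alpha,\beta)$ item with $\alpha\ge1$ and $\beta>2$ is log-concave, and
$$\eta(z)=(\beta-1)\frac z{1-z}-\alpha,\qquad\mathbb E\eta^2=\frac{\alpha(\alpha+\beta-1)}{\beta-2}.$$
The score is convex, so Corollary 1(2) applies. The two items used in [5] to exhibit a continuum of lotteries give the following values.

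| Instance being copied | $m$ | $\sigma^2$ | $I$ | $\mathcal E$ | $\kappa(\mathcal E)$ |
|---|---|---|---|---|---|
| $\mathrm{Beta}(3,3)$ | $1/2$ | $1/28$ | $15$ | $7/15$ | $1/16$ |
| $\mathrm{Beta}(3,4)$ | $3/7$ | $3/98$ | $9$ | $2/3$ | $-1/2$ |
| one item of each | $13/28$ | $13/392$ | $12$ | $13/24$ | $-1/11$ |

**Example 1.** *In each row, $\mathrm{Rev}_n-\mathrm{BRev}_n=n^{\kappa(\mathcal E)+o(1)}$.*

An exponential item with rate $\lambda$ has score $\lambda z-1$ and information $1$. This score is convex and has all moments. For a pair of rates, $\mathcal E=(\lambda_1+\lambda_2)^2/(2\lambda_1^2+2\lambda_2^2)$.

**Example 2.** *For $n/2$ copies of a pair of exponential items with rates $\lambda_1\ne\lambda_2$,*
$$\mathrm{Rev}_n-\mathrm{BRev}_n=n^{-2\lambda_1\lambda_2/(\lambda_1-\lambda_2)^2+o(1)}.$$

## 7 The Largest Gap: Shifted Gamma Items

Let the items be i.i.d. with density proportional to $(z-1)^{\alpha-1}e^{-z}$ on $[1,\infty)$, where $\alpha\ge2$. This density is log-concave and satisfies the standing assumptions of [5]. Its score
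$$\eta(z)=z-\alpha-\frac{\alpha-1}{z-1}$$
is increasing, as in all the examples solved there.

We have $m=\alpha+1$, $\sigma^2=\alpha$ and $I=\alpha+2+\frac1{\alpha-2}$, with $I=\infty$ at $\alpha=2$. Hence
$$\mathcal E=\frac{(\alpha+1)^2(\alpha-2)}{\alpha(\alpha^2-3)}.$$
This takes every value in $[0,8/9]$ as $\alpha$ ranges over $[2,3]$.

The Stein kernel is $\tau(z)=z-1$, so $\operatorname{Cov}(z,g)=\mathbb E[(z-1)g']$. For convex Lipschitz $g$ we get
$$\frac m{\sigma^2}\operatorname{Cov}(z,g)-\mathbb E[zg']=\frac1\alpha\operatorname{Cov}(z,g')\ge0.$$
Thus $\mathbb E[zg']\le a\sqrt{\operatorname{Var}g}$, which means that $\mathcal E_c=1$. Theorem 2 and Corollary 1(1) now give the following.

**Example 3.** *For every $\gamma\in(0,1/2]$ there is an $\alpha\in[2,3]$ for which*
$$\mathrm{Relax}_n-\mathrm{Rev}_n=n^{\gamma+o(1)},\qquad\text{while}\qquad\mathrm{Rev}_n-\mathrm{BRev}_n\le n^{o(1)}.$$
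*The exponent $1/2$ is attained by $f(z)=(z-1)e^{1-z}$.*

By Lemma 1, no instance in our setting has a gap larger than $O(\sqrt{n\log n})$.

## References

[1] M. Armstrong. Price discrimination by a many-product firm. *Review of Economic Studies*, 1999.

[2] Y. Bakos and E. Brynjolfsson. Bundling information goods: pricing, profits, and efficiency. *Management Science*, 1999.

[3] V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference*, 2003.

[4] S. Bobkov and C. Houdré. Isoperimetric constants for product probability measures. *Annals of Probability*, 1997.

[5] C. Daskalakis, A. Deckelbaum and C. Tzamos. Mechanism design via optimal transport. *EC*, 2013.

[6] C. Daskalakis, A. Deckelbaum and C. Tzamos. Strong duality for a multiple-good monopolist. *Econometrica*, 2017.

[7] M. Frick, R. Iijima and Y. Ishii. Multidimensional screening with rich consumer data. Working paper, 2024.

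[8] Y. Giannakopoulos. Bounding the optimal revenue of selling multiple goods. arXiv:1404.2832.

[9] Y. Giannakopoulos and E. Koutsoupias. Selling two goods optimally. arXiv:1510.03399.

[10] N. Haghpanah and J. Hartline. When is pure bundling optimal? *Review of Economic Studies*, 2021.

[11] S. Hart and N. Nisan. Approximate revenue maximization with multiple items. arXiv:1204.1846.

[12] P. Huber. *Robust Statistics*. Wiley, 1981.

[13] V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[14] J.-C. Rochet and P. Choné. Ironing, sweeping, and multidimensional screening. *Econometrica*, 1998.

[15] W. Richter. Local limit theorems for large deviations. *Theory of Probability and Its Applications*, 1957.

[16] B. Rogozin. An estimate for the maximum of the convolution of bounded densities. *Theory of Probability and Its Applications*, 1987.

[17] C. Stein. *Approximate Computation of Expectations*. IMS, 1986.

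## Appendix A. Constructing the Drift: Proof of Lemma 3

We treat one item and drop its index. In this appendix $I_*<\infty$ is the information or ironed information of that item, and $m$ is its mean.

### A.1 Consequences of Log-Concavity

Both $F$ and $1-F$ are log-concave. Thus $F/f$ and the hazard rate $\lambda=f/(1-F)$ are nondecreasing. This shows that $\chi$ is bounded by its value at the median, and that $-\lambda\le f'/f\le f/F$.

If $y\le z$ and $z$ is below the median, unimodality gives $f(y)\le Cf(z)$. Hence $F(z)\le Czf(z)$ there, and $\chi\le Cz$ everywhere.

The mean residual life is nonincreasing, so $\tau f\le C(1+z)(1-F)$. Also $\tau f=\int_0^z(m-y)f(y)\,dy\le mF$. This proves (2).

### A.2 Projecting the Score

Write $\Lambda(g)=\mathbb E[zg']$. Let $g_j$ be admissible functions with $2\Lambda(g_j)-\mathbb Eg_j^2\to I_*$. By the parallelogram law, $g_j$ converges in $L^2(F)$ to a function $h$. Comparing $g_j$ with $g_j+\varepsilon g$ and with $(1\pm\varepsilon)g_j$ gives
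$$\Lambda(g)\le\mathbb E[hg]\ \text{ for all admissible }g,\qquad\Lambda(g_j)\to\mathbb Eh^2=I_*.\tag{9}$$
Taking $g=\pm1$ and $g=\pm z$ gives $\mathbb Eh=0$ and $\mathbb E[hz]=m$.

Define
$$A(z)=\int_z^\infty hf,\qquad K(r)=\int_r^{d^+}\big(A(z)-zf(z)\big)\,dz.$$
The function $K$ is $C^1$ on $(d^-,d^+)$ and tends to $0$ at both ends. Taking $g=(z-r)^+$ in (9) shows that $K\ge0$.

In the relaxed case $-(z-r)^+$ is also admissible, so $K=0$. Thus $A=zf$, the function $zf$ vanishes at both ends, and $h=\eta$. Conversely, if $zf$ vanishes at both ends and $\eta\in L^2$, then $\Lambda(g)=\mathbb E[\eta g]$ by integration by parts. This justifies the formula for $I_i$ in Section 3.

We next produce, for any $\varepsilon>0$, a pair $(\omega,h)$ that does not depend on $n$, with $\mathbb Eh=0$, $\omega f=\int_z^\infty hf$, and
$$c\chi\le\omega\le C(1+z),\qquad|h|\le C(1+\omega/\chi),\qquad\mathbb E\omega=m,\qquad\mathbb Eh^2\le I_*+\varepsilon.\tag{10}$$
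In the relaxed case, $\omega=z$ and $h=\eta$ satisfy (10) by (2).

### A.3 The Convex Case

As a limit of convex functions, $h$ is convex. Moreover,
$$\int K\,dg_j'=\mathbb E[hg_j]-\Lambda(g_j)\to0.$$
So $h$ is affine on every interval where $K>0$. At an interior zero $r$ of $K$ we have $K'(r)=0$, that is, $A(r)=rf(r)$.

**Claim 1.** *The limit of $h$ at $d=d^-$ is negative.*

*Proof.* Suppose not. Near $d$ we then have $A=-\int_d^zhf\le o(F)$, while $zf\ge cF$. So $K>0$ on a maximal interval $(d,r)$, and $h=\alpha-\beta z$ there.

Since $h$ is convex, nonzero and centered, we must have $\beta>0$, and hence $\alpha\ge0$. Since $\mathbb E[hz]>0$, we must have $r<d^+$. Thus $A(r)=rf(r)$ and $\int_d^rA=\int_d^rzf$.

Let $\bar z=\int_d^rz^2f\big/\int_d^rzf$. Then $\int_d^rz(z-\bar z)f=0$ and $\int_d^r(\bar z-z)f>0$. Therefore
$$\int_d^r(z-\bar z)hf=\alpha\int_d^r(z-\bar z)f\le0.$$
On the other hand, integrating by parts twice gives
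$$\begin{aligned}\int_d^r(z-\bar z)hf&=-(r-\bar z)rf(r)+\int_d^rzf\\&=d(\bar z-d)f(d+)+\int_d^r(\bar z-z)f-\int_d^rz(z-\bar z)f'.\end{aligned}$$
The function $z(z-\bar z)f$ has integral zero and changes sign once, from negative to positive. Since $f'/f$ is nonincreasing, the last integral is at most $0$. The right side is therefore positive, a contradiction. ∎

**Claim 2.** *We have $z\lambda(z)\in L^2(F)$.*

*Proof.* Conditional on $z>r$, the variable $z-r$ is stochastically dominated by an exponential variable of rate $\lambda(r)$. By (9) with $g=(z-r)^+$ and Hölder's inequality,
$$r\le\mathbb E\big[|h|(z-r)\bigm|z>r\big]\le\frac{6^{1/3}}{\lambda(r)}\,\mathbb E\big[|h|^{3/2}\bigm|z>r\big]^{2/3}.$$
Multiply by $\lambda(r)$, square, and apply Hardy's inequality in $L^{4/3}$ in the variable $1-F(r)$. ∎

By Claim 1, $h$ is first negative and then positive and increasing. So $A>0$. On any interval $(d^-,r]$ with $r<d^+$, the function $h$ is bounded and $A\asymp F$. Hence $\omega=A/f$ satisfies the pointwise bounds of (10) on such intervals. Near $d^+$ there are two cases.

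- **Case 1: $K>0$ near $d^+$.** Then $h$ is affine, positive and increasing there. So $\omega/\chi=A/(1-F)$ lies between $h(z)$ and $C(1+z)$, and (10) holds.

- **Case 2: zeros of $K$ accumulate at $d^+$.** Choose a zero $r$ close to $d^+$, and replace $(\omega,h)$ by $(z,\eta)$ on $(r,d^+)$. The new $A$ is continuous at $r$. It vanishes at $d^+$, because $(z\lambda)^2(1-F)\to0$ by Claim 2 and monotonicity. Beyond the median $|\eta|\le1+z\lambda$, so Claim 2 also gives $\mathbb Eh^2\le I_*+\varepsilon$ for $r$ close enough to $d^+$. The new $K$ equals the old one up to $r$ and is zero afterwards. Thus (10) holds.

In both cases $K\ge0$, and $K$ vanishes at both ends. For bounded nonincreasing $\psi$, it follows that
$$\mathbb E[(\omega-z)\psi]=\int K\,d\psi\le0.$$

### A.4 Truncation

Let $M=\sqrt n/\log n$, and define
$$\omega^{(n)}=\min\{\omega,M\chi\},\qquad h^{(n)}=-(\omega^{(n)}f)'/f,\qquad B=\{\omega>M\chi\}.$$
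Almost everywhere, $|h^{(n)}|=M$ on $B$ and $h^{(n)}=h$ off $B$. By (10), $|h^{(n)}|\le CM$ and $c\chi\le\omega^{(n)}\le C(1+z)$.

Hardy's inequality gives $\|\omega/\chi\|_r\le C_r\|h\|_r$ for $r>1$. With $r=2$ we get $M^2\Pr[B]\to0$, so $\mathbb E(h^{(n)})^2\le I_*+\varepsilon+o(1)$. Choosing $\varepsilon$ small proves (a).

By the exponential tails,
$$0\le m-\mathbb E\omega^{(n)}\le C\,\mathbb E[(1+z)1_B]\le C\Pr[B]\log^2n$$
up to a negligible term. This proves (b). If $h=\eta$ has all moments, then $\Pr[B]$ is negligible, which proves (c). Finally, (d) follows from the last display of Section A.3, since $\omega^{(n)}\le\omega$ and $\psi\ge0$. ∎
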